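# An Elementary Proof of the Degree-Two Variance Formulas for Projected Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Song's exact variance formulas for batched and complete degree-two estimators built from projected global Clifford shadows. A count of commuting Pauli strings determines the covariance of one shadow. In an eigenbasis of the projected state, the degenerate variance is the sum of the squared entries of an explicit covariance matrix. Summing these entries gives its closed form, and a term-by-term comparison gives its upper bound, with constant $9/4$ in place of $3$. One identity for averages over the edges of a graph covers both estimators. The proof is self-contained and uses neither the 3-design theorem nor the shadow-norm inequality.

## 1 Introduction

A classical shadow is a random matrix, computed from one randomized measurement, whose mean is the measured state $\rho$ [9]. Products of independent shadows therefore estimate polynomials in $\rho$ without bias. The accuracy of such an estimate depends on the covariance of one shadow and on the choice of products that are averaged.

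Fix a projector $P$ of rank $s$ and let $A=P\rho P$. Song [11, Theorem 4.1] determined the exact variances of two estimators of
$$a_1\operatorname{tr}A+a_2\operatorname{tr}(A^2),$$
one averaging over disjoint pairs of shadows and the other over all pairs. This is the central theorem of [11]. It yields the rates $s^2/N$ and $s^2/N^2$ at a null block, and it underlies the logarithmic-degree lower bound and the quadratic entropy risk bound of that paper. We reprove the whole theorem.

The proof in [11], the only one known to us, obtains the covariance from the theorem that the Clifford group is a unitary 3-design [12, 14]. Most of the remaining work concerns the degenerate variance $v_2$. For its closed form, the covariance operator is complexified and split into multiplication operators and rank-one operators, and three operator traces are expanded. For its upper bound, the shadow-norm inequality of [9] is combined with a further calculation of design moments.

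None of these steps is needed. The covariance depends only on the probability that a random Clifford unitary diagonalizes two given Pauli strings, which is found by counting. In an eigenbasis of $A$, both $v_2$ and the quantity that bounds it are sums of $s^2$ explicit scalars. The closed form follows by adding these scalars, and the bound follows by comparing them one at a time.

Several ingredients are known. The one-shadow second moment is derived from design identities in [7, 9]. Pauli-basis calculations for Clifford shadows are standard [1, 3, 4, 5], and the second-moment coefficients of the global ensemble appear in [3]. The symmetry behind our count is the classical transitivity of the Clifford group on commuting pairs of Pauli strings. It is also a starting point of Webb's 3-design proof [12], and we include its short verification. Closest to our use of the eigenbasis is Zhu [13, Eqs. (35)–(37)], who wrote down the covariance matrix of Lemma 4.2 for $P=I$ and 3-design measurements in a study of tomography. The graph identity is a case of the variance formula for incomplete U-statistics [2, 8, 10]. Our contribution is the resulting short route to Song's theorem, in particular the scalar treatment of $v_2$ and its bound.

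Section 2 fixes the model, and Section 3 gives the graph identity. Section 4 states the covariance lemmas and the theorem, and Section 5 contains a numerical check. All proofs are in the Supplementary Material, which follows the references.

## 2 Shadow model and pair estimators

Let $\rho$ be a density matrix in dimension $d=2^q$, $q\ge1$. Draw a uniform Clifford unitary $U$, and then a computational-basis outcome $b$ with probability $\langle b|U\rho U^\dagger|b\rangle$. The shadow is
$$\hat\rho=(d+1)U^\dagger|b\rangle\langle b|U-I .$$
Let $\hat\rho_1,\dots,\hat\rho_N$ be independent copies, with $N\ge2$. For a deterministic projector $P$ of rank $s$, put
$$A=P\rho P,\qquad Y_t=P\hat\rho_tP,\qquad E_t=Y_t-A,\qquad m=\operatorname{tr}A,\qquad \tau=\operatorname{tr}(A^2).$$
The matrices $E_t$ are centered, by Lemma 4.1 below. The relevant moments are
$$v_0=\mathbb E(\operatorname{tr}E_1)^2,\qquad v_1=\mathbb E\{\operatorname{tr}(AE_1)\}^2,$$
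$$c_{01}=\mathbb E\{\operatorname{tr}(E_1)\operatorname{tr}(AE_1)\},\qquad v_2=\mathbb E\{\operatorname{tr}(E_1E_2)\}^2 .$$
Let $\mathbb H_P$ be the real space of Hermitian matrices supported on $P$, with inner product $\operatorname{tr}(OR)$. The covariance operator $\mathcal C_A$ on $\mathbb H_P$ is defined by
$$\operatorname{tr}\{O\,\mathcal C_A(R)\}=\mathbb E\{\operatorname{tr}(OE_1)\operatorname{tr}(RE_1)\}.$$

For a simple graph $G$ on $\{1,\dots,N\}$ with $M\ge1$ edges, define
$$\widehat T_1=\frac1N\sum_{t=1}^N\operatorname{tr}Y_t,\qquad \widehat T_2^{\,G}=\frac1M\sum_{\{t,u\}\in G}\operatorname{tr}(Y_tY_u).$$
The batched statistic $\widehat T_2^{\,B}$ corresponds to the matching $\{1,2\},\{3,4\},\dots$ with $B=\lfloor N/2\rfloor$ edges. The complete statistic $\widehat T_2^{\,U}$ corresponds to the complete graph.

## 3 Hoeffding variance of a pair average

The graph affects the variance only through its degrees.

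**Proposition 3.1 (Variance on a graph).** *If $G$ has degrees $n_1,\dots,n_N$, then for all real $a_1,a_2$,*
$$\operatorname{Var}(a_1\widehat T_1+a_2\widehat T_2^{\,G})=\frac{a_1^2v_0+4a_1a_2c_{01}}N+a_2^2\Big\{\frac{v_1}{M^2}\sum_tn_t^2+\frac{v_2}M\Big\}.\tag{1}$$

The proof is in Section S1.

## 4 Degree-two variance formulas

Throughout, write
$$\alpha=\frac{d+1}{d+2},\qquad \beta=\frac1{d+2}.$$

**Lemma 4.1 (One-shadow moments).** *We have $\mathbb E\hat\rho=\rho$. For all Hermitian $O,R$,*
$$\begin{aligned}\operatorname{Cov}\{\operatorname{tr}(O\hat\rho),\operatorname{tr}(R\hat\rho)\}={}&\alpha\operatorname{tr}\{OR+\rho(OR+RO)\}-\operatorname{tr}(\rho O)\operatorname{tr}(\rho R)\\&-\beta\{\operatorname{tr}O\operatorname{tr}R+\operatorname{tr}(\rho O)\operatorname{tr}R+\operatorname{tr}O\operatorname{tr}(\rho R)\}.\end{aligned}\tag{2}$$

Choose an orthonormal basis of the range of $P$ in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, and set
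$$w_{ij}=1+\lambda_i+\lambda_j,\qquad x_{ij}=\alpha w_{ij},\qquad y_{ij}=\beta w_{ij}+\lambda_i\lambda_j .$$
As orthonormal coordinates of $R\in\mathbb H_P$, take $r_{ii}=R_{ii}$ and, for $i<j$, $r_{ij}=\sqrt2\operatorname{Re}R_{ij}$ and $r_{ji}=\sqrt2\operatorname{Im}R_{ij}$.

**Lemma 4.2 (Covariance matrix in the eigenbasis).** *In these coordinates, $\mathcal C_A$ is the direct sum of the diagonal matrix with entries $x_{ij}$, $i\ne j$, and the $s\times s$ matrix $(x_{ii}\delta_{ij}-y_{ij})$.*

The following theorem is read off from these two lemmas. It is Theorem 4.1 of [11], which has the constant $3$ in (10).

**Theorem 4.3 (Exact degree-two variances).** *For all real $a_1,a_2$,*
$$\operatorname{Var}(a_1\widehat T_1+a_2\widehat T_2^{\,B})=\frac{a_1^2v_0+4a_1a_2c_{01}}N+\frac{a_2^2(2v_1+v_2)}B,\tag{3}$$
$$\operatorname{Var}(a_1\widehat T_1+a_2\widehat T_2^{\,U})=\frac{a_1^2v_0+4a_1a_2c_{01}}N+a_2^2\Big\{\frac{4v_1}N+\frac{2v_2}{N(N-1)}\Big\}.\tag{4}$$
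*The covariance operator is*
$$\mathcal C_A(R)=\alpha(R+AR+RA)-\operatorname{tr}(AR)A-\beta\{\operatorname{tr}(R)(P+A)+\operatorname{tr}(AR)P\},\tag{5}$$
*and*
$$v_0=\alpha(s+2m)-m^2-\beta(s^2+2sm),\tag{6}$$
$$v_1=\alpha\{\tau+2\operatorname{tr}(A^3)\}-\tau^2-\beta(m^2+2m\tau),\tag{7}$$
$$c_{01}=\alpha(m+2\tau)-m\tau-\beta(sm+m^2+s\tau).\tag{8}$$
*The degenerate variance satisfies $v_2=\operatorname{tr}(\mathcal C_A^2)$ and*
$$\begin{aligned}v_2={}&(\alpha^2+\beta^2)(s^2+4sm+2m^2+2s\tau)+2\beta(m^2+2m\tau)+\tau^2\\&-2\alpha\{\tau+2\operatorname{tr}(A^3)+\beta(s+4m+4\tau)\}.\end{aligned}\tag{9}$$
*Finally,*
$$0\le v_2\le\tfrac94\,\mathcal V_{d,s}(A),\qquad \mathcal V_{d,s}(A):=\alpha(s+1)(s+2m)-s-2m-\tau .\tag{10}$$

The lemmas and the theorem are proved in Section S2. The null-block comparison of [11] is the case $x_{ij}=\alpha$, $y_{ij}=\beta$.

**Corollary 4.4 (Null block).** *If $A=0$, then*
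$$v_2=(s^2-1)\alpha^2+(\alpha-s\beta)^2\ge\frac{s^2}4,\qquad \operatorname{Var}(\widehat T_2^{\,B})=\frac{v_2}B,\qquad \operatorname{Var}(\widehat T_2^{\,U})=\frac{2v_2}{N(N-1)} .$$

**Remark 4.5 (Scope).** The results that [11] deduces from its degree-two theorem follow from Theorem 4.3 without change. We do not revisit those deductions or the separate higher-degree results of that paper.

## 5 Numerical check

Take $d=4$ and $(\lambda_1,\lambda_2)=(0.03,0.06)$. To five decimals, Lemma 4.2 gives
$$\mathcal C_A=\begin{pmatrix}0.90833&0\\0&0.90833\end{pmatrix}\oplus\begin{pmatrix}0.70577&-0.18347\\-0.18347&0.74307\end{pmatrix}.$$
The entries of the second block sum to $v_0=1.0819$, and the squares of all entries sum to $v_2\approx2.7677$. Both values agree with Table 2 of [11]. The trace is $3.2655$, which is the value of $\mathcal V_{4,2}(A)$ given by (10).

## 6 Conclusion

The degree-two theory of projected Clifford shadows rests on a count of Pauli strings and on one explicit covariance matrix. The degenerate variance is the sum of the squared entries of this matrix, and $\mathcal V_{d,s}(A)$ is its trace. Batching and complete averaging differ only in the graph along which the shadows are paired.

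---

# Supplementary Material

## S1 Proof of Proposition 3.1

Substituting $Y_t=A+E_t$ shows that $a_1\widehat T_1+a_2\widehat T_2^{\,G}-a_1m-a_2\tau$ equals
$$\sum_t\Big\{\frac{a_1}N\operatorname{tr}E_t+\frac{a_2n_t}M\operatorname{tr}(AE_t)\Big\}+\sum_{\{t,u\}\in G}\frac{a_2}M\operatorname{tr}(E_tE_u).$$
There is one centered summand for each vertex and each edge. For any two summands, some $E_t$ occurs in exactly one of them. Their product is linear in this independent centered matrix, so it has mean zero. Adding the variances and using $\sum_tn_t=2M$ gives (1). ∎

## S2 Degree-two variance calculation

### S2.1 Proof of Lemma 4.1

We use only basic properties of the $d^2$ Pauli strings $\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes q}$ [6]. They form an orthogonal basis of the Hermitian matrices. Exactly $d$ of them are diagonal, and the others have zero diagonal. Modulo phases they form the space $\mathbb F_2^{2q}$, on which a nondegenerate bilinear form records whether two strings commute or anticommute. By definition, a Clifford unitary permutes the strings up to sign under conjugation.

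*Counting.* Let $S$ be the random set of strings $W$ for which $UWU^\dagger$ is diagonal. It consists of $d$ commuting strings, including $I$. Fix a string $W$, possibly $I$, and let $W^\perp$ be the subspace of strings commuting with it. We claim that $\Pr(W,W'\in S)$ is the same for all $W'\in W^\perp\setminus\{I,W\}$.

Let $W',W''$ be two such strings. By nondegeneracy, each commutes with only a proper subspace of $W^\perp$. Two proper subspaces cannot cover $W^\perp$, so some $T\in W^\perp$ anticommutes with both. Conjugation by the unitary $(T+W')/\sqrt2$ fixes $W$, exchanges $T$ and $W'$, and sends each string $Q$ to $\pm Q$ or $\pm QTW'$. Hence $K=(T+W'')(T+W')/2$ is a Clifford unitary that fixes $W$ and sends $W'$ to $W''$. The claim follows because $UK$ has the same law as $U$.

Now sum these equal probabilities over $W'$, first for $W=I$ and then for $W\ne I$, when $|W^\perp|=d^2/2$. For $W\neq I$ and $W'\in W^\perp\setminus\{I,W\}$, this gives
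$$\Pr(W\in S)=\frac{d-1}{d^2-1}=\frac1{d+1},\qquad \Pr(W'\in S\mid W\in S)=\frac{d-2}{d^2/2-2}=\frac2{d+2}.\tag{S1}$$
When $d=2$ there is no such $W'$, and only the first identity is needed.

*Moments.* For $W\ne I$, the variable $X_W=\operatorname{tr}(W\hat\rho)=(d+1)\langle b|UWU^\dagger|b\rangle$ vanishes unless $W\in S$. If $W,W'\in S\setminus\{I\}$, averaging over $b$ gives
$$\mathbb E(X_W\mid U)=(d+1)\operatorname{tr}(\rho W),\qquad \mathbb E(X_WX_{W'}\mid U)=(d+1)^2\operatorname{tr}(\rho WW').$$
By (S1), $\mathbb EX_W=\operatorname{tr}(\rho W)$. Since $\operatorname{tr}\hat\rho=1$, it follows that $\mathbb E\hat\rho=\rho$. Also by (S1),
$$\mathbb E(X_WX_{W'})=\begin{cases}d+1,&W=W',\\ 2\alpha\operatorname{tr}(\rho WW'),&W\ne W'\text{ commute},\\ 0,&W,W'\text{ anticommute}.\end{cases}$$
In each case this equals $\alpha\operatorname{tr}\{WW'+\rho(WW'+W'W)\}$. Thus (2) holds when $O$ and $R$ are nonidentity strings. For $O=I$, the left side of (2) vanishes, and the right side is
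$$\{\alpha-(d+1)\beta\}\operatorname{tr}R+(2\alpha-1-d\beta)\operatorname{tr}(\rho R)=0 .$$
Both sides are symmetric and bilinear, so (2) holds for all Hermitian $O,R$. ∎

### S2.2 Proof of Lemma 4.2

For $O,R\in\mathbb H_P$, the left side of (2) is $\operatorname{tr}\{O\,\mathcal C_A(R)\}$, and $\rho$ may be replaced by $A$ on the right. Taking $O=R$ and writing the traces in the eigenbasis gives
$$\operatorname{tr}\{R\,\mathcal C_A(R)\}=\alpha\sum_{i,j}w_{ij}|R_{ij}|^2-\sum_{i,j}(\lambda_i\lambda_j+\beta w_{ij})R_{ii}R_{jj}=\sum_{i,j}x_{ij}r_{ij}^2-\sum_{i,j}y_{ij}r_{ii}r_{jj}.$$
This is the quadratic form of the stated symmetric matrix. ∎

### S2.3 Proof of Theorem 4.3

*Formulas (3)–(8).* The matching has $M=B$ and $\sum_tn_t^2=2B$. The complete graph has $M=N(N-1)/2$ and $n_t=N-1$. Hence (1) gives (3) and (4). Equation (5) restates (2) on $\mathbb H_P$. Equations (6)–(8) are (2) at $(O,R)=(P,P)$, $(A,A)$ and $(P,A)$.

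*The closed form (9).* Conditioning on $E_2$ gives $v_2=\mathbb E\operatorname{tr}\{E_2\,\mathcal C_A(E_2)\}=\operatorname{tr}(\mathcal C_A^2)$. By Lemma 4.2,
$$v_2=\sum_{i\ne j}(x_{ij}^2+y_{ij}^2)+\sum_i(x_{ii}-y_{ii})^2,\qquad \operatorname{tr}\mathcal C_A=\sum_{i\ne j}x_{ij}+\sum_i(x_{ii}-y_{ii}).\tag{S2}$$
Thus $v_2=\sum_{i,j}(x_{ij}^2+y_{ij}^2)-2\sum_ix_{ii}y_{ii}$, that is,
$$v_2=\sum_{i,j}\big\{(\alpha^2+\beta^2)w_{ij}^2+2\beta w_{ij}\lambda_i\lambda_j+\lambda_i^2\lambda_j^2\big\}-2\alpha\sum_i\big(w_{ii}\lambda_i^2+\beta w_{ii}^2\big).$$
With $w_{ij}=1+\lambda_i+\lambda_j$, this is (9), term for term.

*The bound (10).* The second sum in (S2) is
$$\operatorname{tr}\mathcal C_A=\sum_{i,j}x_{ij}-\sum_iy_{ii}=(\alpha s-\beta)(s+2m)-\tau=\mathcal V_{d,s}(A),$$
because $\beta=1-\alpha$. It remains to compare the two sums in (S2). Since $\lambda_i\in[0,1]$, we have $\lambda_i\lambda_j\le w_{ij}/2\le(\alpha-\beta)w_{ij}$, and therefore $0\le y_{ij}\le x_{ij}$. For $i\ne j$, the inequality $\lambda_i+\lambda_j\le1$ gives
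$$x_{ij}^2+y_{ij}^2\le x_{ij}(x_{ij}+y_{ij})=x_{ij}(1+\lambda_i)(1+\lambda_j)\le\tfrac94x_{ij}.$$
On the diagonal, $0\le x_{ii}-y_{ii}\le1+2\lambda_i-\lambda_i^2\le2$. Each term of $v_2$ in (S2) is therefore at most $9/4$ times the corresponding term of $\operatorname{tr}\mathcal C_A$. ∎

### S2.4 Proof of Corollary 4.4

At $A=0$, formula (9) reads $v_2=(\alpha^2+\beta^2)s^2-2\alpha\beta s$, which is the stated value. Each of the $s^2$ terms of $v_2$ in (S2) is at least $(\alpha-\beta)^2\ge1/4$. The two variances follow from (3) and (4), since $v_1=0$. ∎
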